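\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Hamiltonian Descent in a Dilated Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Hamiltonian Descent (QHD) minimizes a function by running a Schr\"odinger evolution with time-dependent damping. Its main guarantee, due to Leng, Hickman, Li and Wu, is the convergence rate $O(e^{-\beta_t})$ for convex objectives. Existing proofs posit a Lyapunov function and differentiate it with the help of commutation relations. We prove the theorem by a change of variables. In a dilated frame, QHD is a particle of unit mass whose potential can only go down at each point, so its energy cannot go up. The proof gives the original constant for every admissible schedule, needs no commutation relations, and never differentiates the objective. It also applies to weak solutions, with no growth condition on the objective. As a complement, we prove a precise version of the non-convex convergence theorem of the same authors.
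\end{abstract}

\vspace{4mm}
Accelerated gradient methods are modelled in continuous time by damped mechanical systems~\cite{su,wwj}. Leng, Hickman, Li and Wu~\cite{qhd} quantized these systems and obtained \textbf{Quantum Hamiltonian Descent} (\textbf{QHD}), the evolution $i\partial_t\Psi_t=\hat H(t)\Psi_t$ on $L^2(\R^d)$ with
\begin{equation}\label{eqn:qhd}
\hat H(t)=e^{\alpha_t-\gamma_t}\Big(-\frac12\Delta\Big)+e^{\alpha_t+\beta_t+\gamma_t}f(x).
\end{equation}
Here $f$ is the objective, and the smooth functions $\alpha_t,\beta_t,\gamma_t$ obey the \textit{ideal scaling condition}
\begin{equation}\label{eqn:scaling}
\dot\beta_t\le e^{\alpha_t}=\dot\gamma_t .
\end{equation}
For convex $f$, the expected objective value approaches the minimum at the rate $O(e^{-\beta_t})$ \cite[Theorem~1]{qhd}. This is the general quantitative guarantee of that paper, and we take it as the main theorem.

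The original proof writes down a Lyapunov function $\W(t)$, establishes three commutation relations, and expands $\dot\W$. Most terms then cancel, and the remainder is handled by the gradient inequality for $f$. The later proofs that we know keep this plan. They extend it to non-smooth objectives~\cite{nonsmooth,speedups}, to Hamiltonians that involve $\nabla f$~\cite{lengshi}, and to manifolds~\cite{riemann}. For the theorem of~\cite{qhd}, a good choice of coordinates makes the expansion unnecessary.

\section*{A particle in a sinking potential}

Put the minimizer at the origin and let the minimum value be $0$. Use $s=e^{\gamma_t}$ as the clock and $y=sx$ as the position. After a quadratic phase is removed, the QHD Hamiltonian becomes (Lemma~\ref{lem:frame})
\[
-\frac12\Delta+V(s,y),\qquad V(s,y)=e^{\beta_t-\gamma_t}\cdot s\,f(y/s).
\]
The damping has disappeared. The first factor of $V$ is non-increasing by ideal scaling, and the second is non-increasing by convexity. A particle in a sinking potential gains no energy (Proposition~\ref{prop:energy}), so its potential energy stays bounded. That potential energy is $e^{\beta_t}$ times the expected value of $f$, which gives the rate (Theorem~\ref{thm:convex}).

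\section*{Comparison with earlier proofs}

No Lyapunov function has to be guessed or checked, because the function $\W$ of~\cite{qhd} is the ordinary energy in the new frame. The commutation relations and the expansion of $\dot\W$ are replaced by a two-line use of the product rule in which $f$ plays no part. Convexity enters through its definition, so the non-smooth case, which takes additional work in~\cite{nonsmooth,speedups}, needs no separate argument.

The calculation in~\cite{qhd} takes for granted that expectations of unbounded operators can be differentiated. At that level of rigor, Proposition~\ref{prop:energy} is the single line~\eqref{eqn:power}. We add a short approximation argument that removes this assumption.

The same paper also states a global convergence theorem for non-convex $f$ \cite[Theorem~2]{qhd}. Its slowness hypothesis is informal, and its derivation discards the non-adiabatic terms. In Section~\ref{sec:nonconvex}, which is independent of the convex case, we give the hypothesis a precise meaning and prove the resulting statement.

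\section*{Conclusions}

The convex convergence rate of QHD follows from the fact that lowering a potential does not raise the energy. The two parts of the ideal scaling condition have separate roles. The equality makes the mass constant in the dilated frame, and the inequality keeps the potential from rising.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\LARGE Supplementary Materials}\end{center}

\section{Derivation of the dilated frame}

\subsection{Setting}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\R^d)$, the latter antilinear in its first argument. We put $\hat p=-i\nabla$ and $\E[f]_{\sim\Psi}=\int f|\Psi|^2\,\dd x$.

A \textit{solution} for a Hamiltonian $\hat H(t)$ is a continuous curve $\Psi_t$ of unit vectors in $L^2$ such that $\frac{\dd}{\dd t}\ip{\xi}{\Psi_t}=\ip{i\hat H(t)\xi}{\Psi_t}$ for all $\xi\in C_c^\infty$. This includes normalized solutions in the operator sense and in the sense of quadratic forms. By the product rule,
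\begin{equation}\label{eqn:test}
\frac{\dd}{\dd t}\ip{\xi_t}{\Psi_t}=\ip{(\partial_t+i\hat H(t))\xi_t}{\Psi_t}
\end{equation}
for every curve $\xi_t\in C_c^\infty$ that is differentiable in $L^2$.

\subsection{Space-time dilation}

For $s>0$, define a unitary operator $U_s$ by
\[
(U_s\xi)(x)=g(s,x)\,\xi(sx),\qquad g(s,x)=s^{d/2}e^{-is|x|^2/2}.
\]
Since $\nabla g=-isx\,g$, we have
\begin{equation}\label{eqn:momentum}
U_s\,\hat p=(s^{-1}\hat p+x)\,U_s .
\end{equation}

\begin{lemma}[Dilated frame]\label{lem:frame}
Let $f$ be continuous, let $\dot\gamma_t=e^{\alpha_t}$, and put $s=e^{\gamma_t}$. If $\Psi_t$ is a solution for~\eqref{eqn:qhd}, then $\Phi_s=U_s^{-1}\Psi_t$ is a solution, in the time variable $s$, for
\[
\hat K(s)=-\frac12\Delta+V(s,y),\qquad V(s,y)=e^{\beta_t}f(y/s).
\]
\end{lemma}

\begin{proof}
We have $\dd s/\dd t=e^{\alpha_t+\gamma_t}>0$, so in the clock $s$ the Hamiltonian is $\tilde H=-\frac{1}{2s^2}\Delta+e^{\beta_t}f$. For $\xi\in C_c^\infty$, with $\xi$ and its derivatives evaluated at $sx$,
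\begin{align*}
i\partial_s(U_s\xi)&=g\Big[\Big(\frac{id}{2s}+\frac{|x|^2}{2}\Big)\xi+ix\cdot\nabla\xi\Big],\\
-\frac{1}{2s^2}\Delta(U_s\xi)&=g\Big[\Big(\frac{id}{2s}+\frac{|x|^2}{2}\Big)\xi+ix\cdot\nabla\xi-\frac12\Delta\xi\Big].
\end{align*}
Subtracting gives $(\tilde H-i\partial_s)U_s\xi=U_s\hat K\xi$. Hence~\eqref{eqn:test}, with the test function $U_s\xi$, reads $\frac{\dd}{\dd s}\ip{\xi}{\Phi_s}=\ip{i\hat K\xi}{\Phi_s}$.
\end{proof}

\paragraph{Connections to dilated coordinates and the pseudo-conformal transformation.}
The closest earlier idea is that of Suh, Roh and Ryu~\cite{suh}. They derive the Lyapunov functions of Nesterov's ODE and related classical flows from energy balance in dilated coordinates such as $t^2(X-x^*)$. Our argument is a quantum counterpart of theirs. The map $U_s$ is the well-known pseudo-conformal transformation of the Schr\"odinger equation~\cite{niederer,tao}. Dolbeault and Rein~\cite{dr} use rescalings of this kind to construct Lyapunov functionals for kinetic and Schr\"odinger equations. The change of clock alone appears in~\cite{wwj,qhd}. Our contribution is to apply the full transformation to QHD and to deduce the rate from the pointwise monotonicity of $V$.

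\section{Convergence results}

\subsection{The rate in the convex case}\label{sec:convex}

\begin{theorem}\label{thm:convex}
Let $f\colon\R^d\to\R$ be convex with a minimizer $x^*$, and let~\eqref{eqn:scaling} hold. Let $\Psi_t$ be a solution for~\eqref{eqn:qhd} such that
\[
\W_0=\frac12\big\|(e^{-\gamma_0}\hat p+x-x^*)\Psi_0\big\|^2+e^{\beta_0}\big(\E[f]_{\sim\Psi_0}-f(x^*)\big)
\]
is finite. Then, for all $t\ge0$,
\[
\E[f]_{\sim\Psi_t}-f(x^*)\le \W_0\,e^{-\beta_t}.
\]
\end{theorem}

\begin{remark}
The number $\W_0$ is the constant $\W(0)$ obtained in~\cite{qhd}. Its finiteness is used there without mention, and the rate can fail for smooth initial states with $\W_0=\infty$; see Section~\ref{sec:models}.
\end{remark}

\begin{proof}
A translation and a time-dependent global phase reduce the claim to the case $x^*=0$, $f(0)=0$. A convex function on $\R^d$ is continuous, so Lemma~\ref{lem:frame} applies. Write its potential as
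\[
V(s,y)=e^{\beta_t-\gamma_t}\cdot s\,f(y/s).
\]
Both factors are non-negative. The first is non-increasing in $s$ by~\eqref{eqn:scaling}. So is the second, since convexity gives $f(y/s')\le(s/s')f(y/s)$ for $s\le s'$. By Proposition~\ref{prop:energy} below, the energy
\begin{equation}\label{eqn:energy}
\En(s)=\frac12\|\nabla\Phi_s\|^2+\int V(s,y)\,|\Phi_s(y)|^2\,\dd y
\end{equation}
never exceeds its value at $s_0=e^{\gamma_0}$. Substituting $y=sx$, and using~\eqref{eqn:momentum} in the last step, we get
\[
e^{\beta_t}\,\E[f]_{\sim\Psi_t}=\int V(s,y)\,|\Phi_s(y)|^2\,\dd y\le\En(s)\le\En(s_0)=\W_0.\qedhere
\]
\end{proof}

\begin{proposition}[Sinking potentials]\label{prop:energy}
Let $V\ge0$ be continuous on $[s_0,s_1]\times\R^d$ and non-increasing in $s$. Let $\Phi_s$ be a solution for $\hat K=-\frac12\Delta+V$ whose energy~\eqref{eqn:energy} is finite at $s_0$. Then $\En(s_1)\le\En(s_0)$.
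\end{proposition}

\begin{proof}
\textit{Smooth data.} Suppose that $V$ and the initial state are smooth and compactly supported in $y$. On each Sobolev space $H^k$, the free evolution is an isometry and $V$ is a bounded operator. The Dyson series therefore gives a solution $u$ that is continuously differentiable in every $H^k$. Since $\partial_su=-i\hat Ku$,
\begin{equation}\label{eqn:power}
\frac{\dd}{\dd s}\ip{u}{\hat Ku}=2\operatorname{Re}\ip{-i\hat Ku}{\hat Ku}+\ip{u}{(\partial_sV)u}=\ip{u}{(\partial_sV)u}\le0 .
\end{equation}

\textit{General data.} By cutting off and mollifying, choose unit vectors $\xi_n\in C_c^\infty$ that converge to $\Phi_{s_0}$ in $L^2$ and whose energies converge to $\En(s_0)$. Extend $V$ constantly in $s$ beyond the endpoints, mollify it, and cut it off in $y$. This gives smooth $V_n\ge0$, non-increasing in $s$ and compactly supported in $y$, with $|V_n-V|\le1/n$ whenever $|y|\le n$ or $y\in\operatorname{supp}\xi_n$.

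Let $u_n$ be the smooth solution with potential $V_n$ and initial state $\xi_n$. By~\eqref{eqn:power}, its energy stays below $\En(s_0)+o(1)$. In particular, $\|\nabla u_n\|$ is bounded uniformly in $n$ and $s$. Fix $\eta\in C_c^\infty$ supported in the unit ball with $\eta(0)=1$ and $0\le\eta\le1$, and put $\eta_n(y)=\eta(y/n)$. Then
\[
(\partial_s+i\hat K)(\eta_nu_n)=i\Big[(V-V_n)\eta_nu_n-\nabla\eta_n\cdot\nabla u_n-\tfrac12(\Delta\eta_n)u_n\Big]
\]
has norm $O(1/n)$, uniformly in $s$. By~\eqref{eqn:test},
\[
\ip{u_n(s_1)}{\eta_n\Phi_{s_1}}=\ip{\xi_n}{\eta_n\Phi_{s_0}}+O(1/n)\longrightarrow1 .
\]
Since $\eta_n\Phi_{s_1}\to\Phi_{s_1}$, the unit vectors $u_n(s_1)$ converge to the unit vector $\Phi_{s_1}$ in $L^2$. Pass to a subsequence along which they and their Fourier transforms converge almost everywhere. Fatou's lemma, applied to the potential energy and, in Fourier space, to the kinetic energy, gives $\En(s_1)\le\En(s_0)$.
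\end{proof}

\begin{remark}
The proof uses only that the normalized $f$ is continuous, non-negative, and satisfies $f(\lambda x)\le\lambda f(x)$ for $0\le\lambda\le1$. Theorem~\ref{thm:convex} therefore holds for every continuous objective that is star-convex about a global minimizer.
\end{remark}

\subsection{A precise statement in the non-convex case}\label{sec:nonconvex}

Following~\cite{qhd}, we now take smooth functions $\varphi,\chi$ on $[0,\infty)$ and set
\[
\hat H(\tau)=e^{\varphi_\tau}\Big(-\frac12\Delta\Big)+e^{\chi_\tau}f,\qquad h_\tau=e^{\varphi_\tau-\chi_\tau}.
\]

\begin{assumption}\label{ass:f}
The function $f$ is continuous, $\min f=0$, and $f(x)\to\infty$ as $|x|\to\infty$.
\end{assumption}

The operators $\hat H(\tau)$ then have compact resolvent. They share the form domain $Q$, with norm $\|u\|_Q^2=\|u\|^2+\|\nabla u\|^2+\int f|u|^2$.

\begin{assumption}\label{ass:h}
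We have $h_\tau\to0$ as $\tau\to\infty$, and all eigenvalues of each $\hat H(\tau)$ are simple.
\end{assumption}

Simplicity is the no-crossing hypothesis of~\cite{qhd}. That paper also requires $|\dot\varphi|,|\dot\chi|\ll1$, but no fixed bound on these rates suffices (Section~\ref{sec:models}). We interpret slowness as follows. The system spends a physical time $T_k\ge1$ on the part $\tau\in[k,k+1]$ of the schedule, so that
\[
i\partial_\tau\Psi_\tau=T_k\hat H(\tau)\Psi_\tau\qquad(k\le\tau\le k+1,\ \ k=0,1,2,\dots).
\]
In physical time, the rates of change of $\varphi$ and $\chi$ are divided by $T_k$.

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{ass:f} and~\ref{ass:h} hold, and let $\Psi_0\in Q$ be a unit vector. If each $T_k$ is large enough in terms of $f,\varphi,\chi,\Psi_0$ and $T_0,\dots,T_{k-1}$, then $\E[f]_{\sim\Psi_\tau}\to0$ as $\tau\to\infty$.
\end{theorem}

\begin{remark}
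The semi-classical hypothesis of~\cite{qhd} is not needed, and the low-energy initial states considered there lie in $Q$. The idea of bounding the objective by the energy is used in~\cite[Theorem~11]{nonsmooth}, which reaches any prescribed accuracy with a particular family of schedules. Lemma~\ref{lem:adiabatic} is Kato's adiabatic argument~\cite{kato50}, carried out in the norm of $Q$.
\end{remark}

\begin{proof}
Let $\mu_0(h)\le\mu_1(h)\le\cdots$ be the eigenvalues of $-\frac h2\Delta+f$, and let $\bar h=\sup_\tau h_\tau$. The min-max principle gives
\[
(h/\bar h)\,\mu_n(\bar h)\le\mu_n(h)\le\mu_n(\bar h)\quad(0<h\le\bar h),\qquad \lim_{h\to0}\mu_n(h)=0 .
\]
For the limit, use any $(n+1)$-dimensional trial space in $C_c^\infty(\{f<\epsilon\})$. Let $e_n(\tau)$ be real normalized eigenvectors of $\hat H(\tau)$, and put $\omega_n=1+\mu_n(\bar h)$. The inequalities show that
\begin{equation}\label{eqn:norms}
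\|u\|_Q^2\asymp\sum_n\omega_n|\ip{e_n(\tau)}{u}|^2\qquad(k\le\tau\le k+1),
\end{equation}
with constants that may depend on $k$ but not on $u$ or $\tau$.

Set $a_n(\tau)=\omega_n^{1/2}|\ip{e_n(\tau)}{\Psi_\tau}|$. By~\eqref{eqn:norms} and Lemma~\ref{lem:adiabatic} below, applied to $\psi=\Psi_k$, every sufficiently large $T_k$ ensures that $\|a(\tau)-a(k)\|_{\ell^2}\le2^{-k}$ on $[k,k+1]$. Hence $a(\tau)$ converges in $\ell^2$. Dropping the kinetic energy gives
\[
0\le\E[f]_{\sim\Psi_\tau}\le\sum_n\frac{\mu_n(h_\tau)}{\omega_n}\,a_n(\tau)^2 .
\]
Each fraction lies in $[0,1]$ and tends to $0$, while $(a_n(\tau)^2)_n$ converges in $\ell^1$. So the sum tends to $0$.
\end{proof}

The lemma relies on two published facts.
\begin{itemize}
\item \textit{Well-posedness} (\cite{kisynski}; see \cite[Theorem~3.1 and Lemma~3.8]{blp}). Let $B(\tau)>1$ be self-adjoint operators on a compact interval, with a common form domain $Q$ and forms that are $C^2$ in $\tau$. They generate a unitary propagator that preserves $Q$ and solves the Schr\"odinger equation in the form sense. If $\pm B'\le cB$ as forms, then $\ip{\Psi}{B\Psi}$ grows along solutions by a factor of at most $e^{c(\tau-\sigma)}$ between times $\sigma\le\tau$.
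\item \textit{Perturbation theory} \cite[Chapter~VII, \S4]{katobook}. In a holomorphic family of type (B), such as $-\frac h2\Delta+f$ for $h>0$, a simple isolated eigenvalue and its eigenprojection are analytic in the parameter.
\end{itemize}
By the second fact, the eigenvalues $E_n(\tau)$ of $\hat H(\tau)$ are smooth, and we may choose $e_n(\tau)$ smooth in $L^2$. Since $\hat H(\tau)+1\colon Q\to Q^*$ is a smooth family of isomorphisms, $e_n=(E_n+1)(\hat H+1)^{-1}e_n$ is also smooth in $Q$.

\begin{lemma}[Adiabatic limit in the energy norm]\label{lem:adiabatic}
Fix $k$ and $\psi\in Q$. Let $S_T(\tau,\sigma)$ be the propagator of $T\hat H$ on $[k,k+1]$, let $\theta_n(\tau)=\int_k^\tau E_n$, and put
\[
A_T(\tau)\psi=\sum_n\ip{e_n(k)}{\psi}\,e^{-iT\theta_n(\tau)}e_n(\tau).
\]
Then $\|S_T(\tau,k)\psi-A_T(\tau)\psi\|_Q\to0$ as $T\to\infty$, uniformly in $\tau\in[k,k+1]$.
\end{lemma}

\begin{proof}
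Apply well-posedness to $B=T(\hat H+1)$, whose propagator differs from $S_T$ by a phase. We may take for $c$ the maximum of $|\varphi'|+|\chi'|$ on $[k,k+1]$. Thus $S_T(\tau,\sigma)$ is bounded on $Q$, uniformly in $T\ge1$ and $\sigma\le\tau$. By~\eqref{eqn:norms}, so is $A_T(\tau)$. The vectors $e_n(k)$ span a dense subspace of $Q$, so it is enough to treat $\psi=e_n(k)$.

Since $e_n$ is real and normalized, $e_n'\perp e_n$. Hence $w=(\hat H-E_n+|e_n\rangle\langle e_n|)^{-1}e_n'$ is smooth in $Q$ and satisfies $(\hat H-E_n)w=e_n'$. For $v=e^{-iT\theta_n}(e_n+iw/T)$ we find
\[
(i\partial_\tau-T\hat H)v=-T^{-1}e^{-iT\theta_n}w' .
\]
Duhamel's formula gives $\|v(\tau)-S_T(\tau,k)v(k)\|_Q=O(1/T)$. Since also $\|v-e^{-iT\theta_n}e_n\|_Q=O(1/T)$, the claim follows.
\end{proof}

\subsection{Model functions}\label{sec:models}

\paragraph{The rate is attained.}
Take $f(x)=|x|$ and $\beta_t=\gamma_t$. Then $V(s,y)=|y|$ does not depend on $s$. If $\Phi_{s_0}$ is the ground state of $-\frac12\Delta+|y|$, then $|\Phi_s|$ is constant in time, and $\E[f]_{\sim\Psi_t}=Ce^{-\beta_t}$ exactly, with $C>0$. The optimality of the rate is also discussed in~\cite{speedups}.

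\paragraph{A smooth initial state is not enough.}
Take $d=1$ and $f(x)=x^2/2$. For a quadratic Hamiltonian, the position operator follows the linear classical flow. Thus
\begin{equation}\label{eqn:quadratic}
\E[f]_{\sim\Psi_t}=\tfrac12\|(a_tx+b_t\hat p)\Psi_0\|^2,
\end{equation}
where $(a_t,b_t)$ is the first row of the flow matrix. The smooth state $\Psi_0=(\pi(1+x^2))^{-1/2}$ has $\hat p\Psi_0\in L^2$ and $x\Psi_0\notin L^2$. So~\eqref{eqn:quadratic} is infinite unless $a_t=0$. This happens only at isolated times, because $a_t$ is a non-zero solution of a linear second-order ODE. The finiteness of $\W_0$ therefore cannot simply be dropped from Theorem~\ref{thm:convex}.

\paragraph{A fixed speed limit is not enough.}
Keep $f(x)=x^2/2$, take $\varphi_t=-2\epsilon t$ and $\chi_t=-\epsilon t$ in physical time, and start in the ground state of $\hat H(0)$. For small $\epsilon>0$, the assumptions of~\cite[Theorem~2]{qhd} hold as written. However, the classical equations $\dot X=e^{-2\epsilon t}P$ and $\dot P=-e^{-\epsilon t}X$ have integrable coefficients, so the flow matrix converges to an invertible matrix. The expectation~\eqref{eqn:quadratic} equals $(a_t^2+b_t^2)/4$ and has a positive limit. This is why Theorem~\ref{thm:nonconvex} needs a stronger notion of slowness.

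\begin{thebibliography}{99}

\bibitem{su} W.~Su, S.~Boyd and E.~J.~Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res. \textbf{17} (2016).

\bibitem{wwj} A.~Wibisono, A.~C.~Wilson and M.~I.~Jordan, \emph{A variational perspective on accelerated methods in optimization}, Proc. Natl. Acad. Sci. USA \textbf{113} (2016), E7351--E7358.

\bibitem{qhd} J.~Leng, E.~Hickman, J.~Li and X.~Wu, \emph{Quantum Hamiltonian Descent}, arXiv:2303.01471 (2023).

\bibitem{nonsmooth} J.~Leng, Y.~Zheng, Z.~Jia, L.~Fan, C.~Zhao, Y.~Peng and X.~Wu, \emph{Quantum Hamiltonian Descent for non-smooth optimization}, arXiv:2503.15878 (2025).

\bibitem{speedups} S.~Chakrabarti, D.~Herman, J.~Watkins, E.~Fontana, B.~Augustino, J.~L.~Kim and M.~Pistoia, \emph{On speedups for convex optimization via quantum dynamics}, arXiv:2503.24332 (2025).

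\bibitem{lengshi} J.~Leng and B.~Shi, \emph{Quantum optimization via gradient-based Hamiltonian descent}, arXiv:2505.14670 (2025).

\bibitem{riemann} D.~Herman, J.~Watkins, G.~Ozgul, J.~Shen, B.~Augustino, J.~L.~Kim and S.~Chakrabarti, \emph{Quantum simulation on Riemannian manifolds}, arXiv:2610.03673 (2026).

\bibitem{suh} J.~J.~Suh, G.~Roh and E.~K.~Ryu, \emph{Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems}, Proc. 39th International Conference on Machine Learning (2022).

\bibitem{niederer} U.~Niederer, \emph{The maximal kinematical invariance group of the free Schr\"odinger equation}, Helv. Phys. Acta \textbf{45} (1972), 802--810.

\bibitem{tao} T.~Tao, \emph{A pseudoconformal compactification of the nonlinear Schr\"odinger equation and applications}, New York J. Math. \textbf{15} (2009), 265--282.

\bibitem{dr} J.~Dolbeault and G.~Rein, \emph{Time-dependent rescalings and Lyapunov functionals for the Vlasov--Poisson and Euler--Poisson systems, and for related models of kinetic equations, fluid dynamics and quantum physics}, Math. Models Methods Appl. Sci. \textbf{11} (2001), 407--432.

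\bibitem{kato50} T.~Kato, \emph{On the adiabatic theorem of quantum mechanics}, J. Phys. Soc. Japan \textbf{5} (1950), 435--439.

\bibitem{kisynski} J.~Kisy\'nski, \emph{Sur les op\'erateurs de Green des probl\`emes de Cauchy abstraits}, Studia Math. \textbf{23} (1964), 285--328.

\bibitem{blp} A.~Balmaseda, D.~Lonigro and J.~M.~P\'erez-Pardo, \emph{On a sharper bound on the stability of non-autonomous Schr\"odinger equations and applications to quantum control}, J. Funct. Anal. \textbf{287} (2024); arXiv:2306.10203.

\bibitem{katobook} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\end{thebibliography}

\end{document}
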